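# Arbitrary Dynamics in the Energy Decay of Rank-1 Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-iKFAD is a momentum optimiser that keeps only the row and column sums of iKFAD's adaptive friction tensor. Without linear damping, its energy on a strongly convex objective is of order $t^{-1}$, or $t^{-1/2}$ when a stabiliser is used, and the constant in front has been estimated numerically. We ask whether this constant exists. For iKFAD it does: for almost every Hessian and every initial condition, $t\mathcal E(t)$ converges to one of finitely many explicit values. For R-iKFAD it need not, already for open sets of Hessians and initial conditions on matrices with two rows. In fact the late dynamics are arbitrary. With a positive stabiliser, every trapped polynomial flow is reproduced in logarithmic time, up to a time change and an error that tends to zero, on a quadratic with condition number as close to one as desired. For example, $\sqrt t\,\mathcal E(t)$ can be asymptotically periodic in $\log t$, or follow an orbit of the Lorenz equations. An approximate version holds for all time, with or without a stabiliser, and survives perturbation of the objective.

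## 1 Introduction

Friction-adaptive optimisers [3] damp the momentum according to its recent size. In iKFAD [2] each parameter has its own friction. Rajpal and Leimkuhler [1] introduced R-iKFAD, which compresses the friction by the factorisation of Adafactor [4]. For $X\in\mathbb R^{m\times n}$ and no linear damping, both methods take the form

$$\dot X=P,\qquad \dot P=-\nabla f(X)-\xi\odot P,\qquad \dot\Xi=\mu^{-1}[P]^2-\alpha\Xi, \tag{1}$$

where $\alpha,\mu>0$, and the product $\odot$ and the square $[\,\cdot\,]^2$ are entrywise. In iKFAD the friction is $\xi=\Xi$. R-iKFAD stores only $R=\Xi\mathbf 1$ and $C=\Xi^\top\mathbf 1$, and uses

$$\xi=\frac{RC^\top}{\mathbf 1^\top R+\epsilon},\qquad \epsilon\ge0.$$

A *run* is a nonconstant solution that starts with $\Xi=0$.

Let $X^*$ be the minimiser and $\mathcal E=f(X)-f(X^*)+\frac12\|P\|_F^2$. Put $p=1$ for iKFAD and for $\epsilon=0$, and $p=2$ for $\epsilon>0$. Define a reference law $\mathcal E_0$ and the *prefactor* $\Pi$ by

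$$\mathcal E_0(t)=\begin{cases}\alpha\mu/t,&p=1,\\ \alpha\mu\sqrt{\epsilon/(2t)},&p=2,\end{cases}\qquad \Pi(t)=\frac{\mathcal E(t)}{\mathcal E_0(t)}.$$

By [1, Theorem 3], if $f$ is smooth and strongly convex, then along each run $\Pi(t)$ eventually lies between two positive constants. This covers iKFAD, which after flattening is the case $m=1$, $\epsilon=0$. Appendix E of [1] estimates $\Pi$ numerically under the ansatz that it has a limit.

We show that this ansatz separates the two methods. Full friction drives the rescaled energies of the Hessian's modes to equilibrium. Rank-1 friction can make them follow any prescribed dynamics.

## 2 Methodology: Mode Energies in Logarithmic Time

Let $N=mn$. Let $H=\nabla^2f(X^*)$ have orthonormal eigenvectors $V_1,\dots,V_N\in\mathbb R^{m\times n}$ and eigenvalues $\omega_k^2$, with $\omega_k>0$. Call $H$ *nonresonant* if $\nu\cdot\omega\ne0$ for all $\nu\in\mathbb Z^N$ with $0<\|\nu\|_1\le6$. These Hessians form an open set of full measure. Call $f$ *admissible* if it is $C^\infty$ and strongly convex and $H$ is nonresonant. Set

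$$P_k=\langle V_k,P\rangle,\qquad Z_k=\frac{P_k+i\omega_k\langle V_k,X-X^*\rangle}{\sqrt2},\qquad e_k=|Z_k|^2,\qquad z_k=\frac{e_k}{\mathcal E_0(t)}.$$

We write $S(\cdot)$ for the sum of the entries of a vector. Since $\mathcal E=|Z|^2+O(|Z|^3)$, we have $\Pi=S(z)+O(t^{-1/4})$ while $z$ is bounded.

We start the clock at a time $t_0>0$. Moving the origin of time only multiplies $\Pi$ and $z$ by $1+O(1/t)$. Primes denote derivatives in the logarithmic time

$$\tau=p^{-1}\log(t/t_0).$$

**The friction of a free oscillation.** The linearised frictionless flow is $Z\mapsto e^{i\omega u}Z$. Along it, $\alpha\mu\Xi$ relaxes to

$$\hat\Xi(Z)=\alpha\int_0^\infty e^{-\alpha u}[P(e^{-i\omega u}Z)]^2\,du=\sum_{k,l}\operatorname{Re}\big(\kappa^-_{kl}Z_k\bar Z_l+\kappa^+_{kl}Z_kZ_l\big)\,V_k\odot V_l, \tag{2}$$

where $\kappa^\pm_{kl}=\alpha/(\alpha+i(\omega_k\pm\omega_l))$. Let $\hat R$, $\hat C$ and $\hat s$ be its row sums, column sums and total. The form $\hat s=\sum_k(e_k+\operatorname{Re}(\kappa^+_{kk}Z_k^2))$ is positive definite. Put $\hat\xi=\hat\Xi$ for iKFAD and $\hat\xi=\hat s^{\,p-2}\hat R\hat C^\top$ for R-iKFAD.

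**The averaged field.** The normalised power lost by mode $k$ is

$$\Gamma_k(Z)=P_k\,\langle V_k,\hat\xi\odot P\rangle.$$

Write its average over the $N$ phases of $Z$ as $e_k\Lambda_k(e)$. Lemma 6 shows that $z$ follows the competition system

$$z'=F(z),\qquad F_k(z)=z_k\big(1-\Lambda_k(z)\big). \tag{3}$$

The question is therefore which systems (3) can occur.

## 3 Theoretical Results

Throughout, $\alpha$ and $\mu$ are arbitrary and fixed. All proofs are given in Appendix A.

We begin with full friction. Put $\varphi(u)=\alpha^2/(\alpha^2+u^2)$ and

$$A_{kl}=\big\langle[V_k]^2,[V_l]^2\big\rangle\times\begin{cases}1+\varphi(\omega_k-\omega_l)+\varphi(\omega_k+\omega_l),&k\ne l,\\ 1+\frac12\varphi(2\omega_k),&k=l.\end{cases}$$

Let $\mathcal Z$ be the set of nonzero $z\ge0$ such that $(Az)_k=1$ whenever $z_k>0$.

**Theorem 1 (Full friction has a prefactor).** *Let $f$ be admissible. The set $S(\mathcal Z)$ is finite, and along every run of iKFAD, $\Pi(t)$ converges to one of its elements. For almost every $H$, the vector $z(t)$ also converges along every run.*

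For $\epsilon=0$ this includes R-iKFAD on matrices with one row. A second row changes the answer.

**Theorem 2 (Two rows suffice for nonconvergence).** *Let $\epsilon\ge0$, $\eta>0$ and $(m,n)=(2,24)$. There is a nonempty open set of nonresonant Hessians, with condition number below $1+\eta$, that has the following property. For every admissible $f$ with such a Hessian, R-iKFAD satisfies*

$$\liminf_{t\to\infty}\Pi(t)<\limsup_{t\to\infty}\Pi(t)$$

*for an open set of initial values $(X,P)$ that contains points with $P=0$.*

With more rows we can prescribe the dynamics. A *trapping region* of a vector field is a compact domain with smooth boundary, along which the field points strictly inwards. Fix a field

$$v_i(y)=y_i(1-y_i)\,g_i(y),\qquad i=1,\dots,d, \tag{4}$$

with a trapping region $\Omega\subset(0,1)^d$, where the $g_i$ are polynomials of degree at most $D\ge1$ in each variable. Every polynomial field with a trapping region can be put in this form. Rescale the region into the cube and multiply the field by $\prod_iy_i(1-y_i)$, which only reparametrises its orbits.

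Let $K=(D+1)^d$, and take

$$m=K+2,\qquad n=(K+2)\,2^{\lceil\log_2K\rceil}.$$

Label $K$ of the modes by $k\in\{0,\dots,D\}^d$. Given $a,b>0$, define

$$z^*_k(y)=a\Big(1+\frac{bk_1}{D}\Big)B_k(y),\qquad B_k(y)=\prod_{i=1}^d\binom D{k_i}y_i^{k_i}(1-y_i)^{D-k_i},$$

and set $z^*_q=0$ for the other modes. The map $z^*$ is an embedding, and $S(z^*(y))=a+ab\,y_1$.

**Theorem 3 (Exact universality for $\epsilon>0$).** *Let $\epsilon,\eta>0$, and let $\Omega_0$ be a nonempty compact subset of the interior of $\Omega$. There are $a,b,\delta,\sigma>0$ and a nonresonant $H$, with condition number below $1+\eta$, such that the following holds for every admissible $f$ with Hessian $H$ and every sufficiently large $t_0$.*

*There is an open set $U$ of initial values $(X,P)$ such that each run of R-iKFAD from $U$ satisfies*

$$z(t)=z^*\big(y(\delta\tau)\big)+O(e^{-\sigma\tau}),\qquad \Pi(t)=a+ab\,y_1(\delta\tau)+O(e^{-\sigma\tau})$$

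*for some solution $y:[0,\infty)\to\Omega$ of $dy/ds=v(y)$. Every solution with $y(0)\in\Omega_0$ arises in this way from a run that starts in $U$ with $P=0$.*

If we allow a small error in the field, we can remove the stabiliser and perturb the Hessian.

**Theorem 4 (Robust universality for $\epsilon\ge0$).** *Let $\epsilon\ge0$ and $\eta>0$. There are $a,b,\delta>0$ and a nonempty open set of nonresonant Hessians, with condition number below $1+\eta$, such that the following holds for every admissible $f$ with such a Hessian and every sufficiently large $t_0$.*

*There is an open set $U$ of initial values, containing points with $P=0$, such that for each run of R-iKFAD from $U$ there is a $C^1$ curve $y:[0,\infty)\to\Omega$ with*

$$\Big|\frac{dy}{ds}-v(y)\Big|\le\eta,\qquad \big|z(t)-z^*(y(\delta\tau))\big|+\big|\Pi(t)-a-ab\,y_1(\delta\tau)\big|\le\eta ab$$

*for all $s\ge0$ and all $t\ge t_0$.*

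In both theorems $b\le1$. Theorem 1 applies to every objective in Theorems 2–4, so on these same objectives iKFAD always has a prefactor.

### 3.1 The mechanism

For iKFAD, $\Lambda(z)=Az$ with $A$ symmetric, so (3) has a Lyapunov function.

For R-iKFAD, suppose first that the frequencies and their gaps are much larger than $\alpha$. In the limit, $\hat\Xi=\sum_lz_l[V_l]^2$ and

$$\Lambda_k=S^{p-2}\,\hat R^\top[V_k]^2\,\hat C.$$

A mode creates friction only through the marginals of $[V_k]^2$, but it feels friction through the whole matrix. We can therefore change how a mode is damped without changing how it damps the others. This freedom lets us prescribe the competition among $K$ *active* modes.

The remaining *passive* modes must then die out, and in this limit they cannot. Indeed, $\sum_k[V_k]^2=\mathbf 1\mathbf 1^\top$ gives $\sum_k\Lambda_k=S^p$. The inequality $\hat R^\top\hat\Xi\hat C\ge S^3/N$ for nonnegative matrices [12] gives $\sum_kz_k\Lambda_k\ge S^{p+1}/N$. Hence $\prod_k(z_k/S)$ is nondecreasing under (3).

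We overcome this by tuning all passive frequencies close to one active frequency. The resulting beats are slow enough for the friction to follow, and they damp every passive mode a little more.

### 3.2 Examples

**One parameter.** For $N=1$ and $\epsilon=0$, Theorem 1 gives $\Pi\to(1+\frac12\varphi(2\omega))^{-1}$. At $\omega=\alpha$ this is $10/11\approx0.909$. The scalar experiment in [1, Appendix E] reports $0.909$, although it does not state its curvature.

**Log-periodic decay.** Let $d=2$ and $w=(y_1-\frac12)+i(y_2-\frac12)$. Take the field

$$\frac{dw}{ds}=y_1(1-y_1)\,y_2(1-y_2)\,\big(i+0.499^2-|w|^2\big)\,w,$$

and let $\Omega$ be a thin annulus around its attracting cycle. For $\epsilon>0$, Theorem 3 gives $\sqrt t\,\mathcal E(t)=h(\log t)+o(1)$ with $h$ periodic and nonconstant.

The effect on the distribution of energy is large. By Markov's inequality, the modes with $k_1>D/2$ carry a share of $z^*(y)$ between $1-4(1-y_1)$ and $4y_1$. So by Theorem 4, for any $\epsilon\ge0$, a fixed spectral subspace can alternate forever between holding less than 1% and more than 99% of the remaining energy.

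**Chaotic decay.** The Lorenz field is affine in each variable and has a trapping ellipsoid, so we may take $d=D=3$. Thus for $\epsilon>0$ there is a nearly isotropic quadratic on $66\times4224$ matrices on which $\sqrt t\,\mathcal E(t)$ is, up to $o(1)$, a nonconstant affine function of the first coordinate of a reparametrised Lorenz orbit. Every orbit on the attractor occurs.

### 3.3 Related Work: Nonlinear Damping and Competition Models

The closest earlier result on prefactors is due to Ghisi, Gobbino and Haraux [5]. For $\ddot x+|\dot x|^2\dot x+Hx=0$ with simple spectrum, they prove that $t\mathcal E\to2j/(2j+1)$ when $j<\infty$ modes are excited. Averaging in logarithmic time, and the gradient structure of the averaged system, both appear there. Theorem 1 is a counterpart for coordinatewise friction with memory and nonquadratic objectives. Its Lyapunov function is MacArthur's [10]. Mode competition through beats is familiar from Lamb's laser theory [11].

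Smale [6] showed that general competitive systems can have arbitrary dynamics. Brenig and Goriely [7] embed polynomial systems in Lotka–Volterra systems by using monomials as variables. Andrade, Frongillo and Piliouras [8] use this to approximate any flow, including Lorenz's, by replicator dynamics over a finite time. Our Bernstein variables are a variant of that idea, with an added term that makes the embedded flow attracting. The cycle used for Theorem 2 comes from the classical Hopf bifurcation of the four-species hypercycle [9]. The final step of Theorem 3 is a shadowing argument of the kind in [15].

In those works the interaction coefficients can be chosen freely. Here the optimiser is fixed, and only a positive definite Hessian is available. The main new step is Lemma 7, which realises an open set of quadratic competition laws on an attracting set of modes.

## 4 Conclusion

Rank-1 compression preserves the decay exponent of unstabilised adaptive friction, but it destroys the gradient structure that fixes the prefactor. The two-sided bounds of [1] therefore cannot be sharpened to an asymptotic law $\mathcal E\sim c\,t^{-1/p}$, even after discarding null sets of Hessians and initial conditions.

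Our examples have frequencies much larger than $\alpha$, and their modulation of the total energy is small and slow. We make no claim that it is visible in training. The largest possible value of $\limsup\Pi/\liminf\Pi$ remains open, as does the validity of Theorem 1 at resonant Hessians.

## Appendix A. Analysis of the Prefactor

The letter $M$ denotes constants that may change between lines. They never depend on $t_0$.

### A.1 Averaging

**Lemma 5 (Regularity of the averaged field).** *Regard the orthonormal basis $V$ and the numbers $\kappa^\pm_{kl}$ in (2) as free parameters, subject to $\kappa^-_{ll}=1$ and $|\kappa^+_{ll}|<1$. Then $\Lambda_k$ extends to $e\in[0,\infty)^N\setminus\{0\}$, is homogeneous of degree $p$, and is jointly continuous in $(e,V,\kappa)$. If $p=2$, it is a quadratic form in $e$.*

*Proof.* Write $Z_l=r_le^{i\theta_l}$ with $r\in\mathbb R^N\setminus\{0\}$. The phase average of $\Gamma_k$ is smooth in $(r,V,\kappa)$, homogeneous of degree $2p+2$ in $r$, even in each $r_l$, and zero when $r_k=0$. By Taylor's formula its quotient by $r_k^2$ is continuous. For $p=2$ the average is a polynomial. ∎

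**Lemma 6 (Averaging on unbounded intervals).** *Let $F$ be the field (3) of a nonresonant $H_0$, and let $M_0\ge1$. Let $f$ be admissible with Hessian $H$. Assume one of the following.*

*(i) $H=H_0$, $\vartheta=0$, and the method is iKFAD or has $\epsilon>0$.*

*(ii) The frequencies of $H_0$ are rationally independent, $\vartheta>0$, and $H$ lies in a sufficiently small neighbourhood of $H_0$, depending on $\vartheta$ and $M_0$.*

*Then the following holds for all large $t_0$ and all $t_1\in(t_0,\infty]$. Suppose that a solution of (1) satisfies $0\le\Xi(t_0)\le M_0\mathcal E_0(t_0)$ entrywise, and $M_0^{-1}\le S(z)\le M_0$ on $[t_0,t_1)$. Then on this interval there is a $C^1$ curve $\hat z$ with*

$$|\hat z-z|\le Mt^{-1/4},\qquad |\hat z'-F(z)|\le Mt^{-1/4}+\vartheta.$$

*The constant $M$ depends on neither $t_1$ nor the solution.*

*Proof.* Let $\mathcal L$ denote differentiation along $Z\mapsto e^{i\omega u}Z$. Put $\chi=(\alpha\mu)^{-1}$ if $p=1$ and $\chi=(\alpha^2\mu^2\epsilon)^{-1}$ if $p=2$. Then $d\tau/dt=\chi\mathcal E_0^p$ and $\mathcal E_0'=-\mathcal E_0$. Set

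$$\varrho(t)=t^{-1/4}+e^{-\alpha(t-t_0)/2}.$$

*The memory.* For $0\le j\le\frac32$, the function $e^{\alpha u/2}u^{-j}$ increases on $u\ge3/\alpha$. Hence, for large $t_0$,

$$\int_{t_0}^te^{-\alpha(t-u)}u^{-j}\,du\le\frac2\alpha t^{-j},\qquad e^{-\alpha(t-t_0)}t_0^{-j}\le e^{-\alpha(t-t_0)/2}t^{-j}.$$

Variation of constants gives $\Xi=O(\mathcal E_0)$. Thus $\xi=O(\mathcal E_0^p)$ and $\dot Z=i\omega Z+O(\mathcal E_0)$.

Since $\mathcal L\hat\Xi=\alpha([P]^2-\hat\Xi)$, the difference $\Delta=\alpha\mu\Xi-\hat\Xi(Z)$ satisfies $\dot\Delta=-\alpha\Delta+O(\mathcal E_0^{3/2})$. Therefore $\Delta=O(\mathcal E_0\varrho)$, and

$$\xi=\chi\hat\xi(Z)+O(\mathcal E_0^p\varrho).$$

For $\epsilon=0$ this step uses that $\Xi\mapsto RC^\top/\mathbf 1^\top R$ is Lipschitz on nonnegative matrices, by [1, Lemma 5] and homogeneity.

*The anharmonic terms.* Birkhoff's theorem [13] states that, in the absence of resonances up to order six, a near-identity canonical transformation turns $\mathcal E$ into a polynomial in the actions plus $O(|Z|^7)$. So there are smooth functions $I_k=e_k+O(|Z|^3)$ near $Z=0$ whose derivatives along the frictionless flow of $f$ are $O(|Z|^7)$. As $\nabla_PI_k=P_kV_k+O(|Z|^2)$, along (1) we have

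$$\dot I_k=-\langle\nabla_PI_k,\xi\odot P\rangle+O(|Z|^7)=-\chi\Gamma_k(Z)+O(\mathcal E_0^{p+1}\varrho).$$

*The oscillating terms.* In case (i), $\Gamma_k$ is a homogeneous polynomial of degree $2p+2\le6$. Each monomial $Z^\nu\bar Z^{\nu'}$ with $\nu\ne\nu'$ is an eigenfunction of $\mathcal L$ with nonzero eigenvalue. Hence $\Gamma_k-\mathcal L\Upsilon_k=e_k\Lambda_k(e)$ for a homogeneous polynomial $\Upsilon_k$ of the same degree.

In case (ii), put

$$\Upsilon_k(Z)=-\int_0^T\Big(1-\frac uT\Big)\Gamma_k(e^{i\omega u}Z)\,du,\qquad\text{so that}\qquad \Gamma_k-\mathcal L\Upsilon_k=\frac1T\int_0^T\Gamma_k(e^{i\omega u}Z)\,du.$$

For $H=H_0$, time averages converge to phase averages uniformly on $|Z|=1$. This is clear for polynomials and extends to continuous functions by density. Given $\vartheta'>0$, we can therefore fix $T$, and then a neighbourhood of $H_0$, such that

$$|\Gamma_k-\mathcal L\Upsilon_k-e_k\Lambda_k(e)|\le\vartheta'|Z|^{2p+2},$$

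where $\Lambda$ belongs to $H_0$. Take $\vartheta'=\vartheta/(NM_0^{p+1})$.

*The corrected energies.* In both cases $\Upsilon_k$ is smooth away from zero and homogeneous of degree $2p+2$. Thus $\dot\Upsilon_k=\mathcal L\Upsilon_k+O(\mathcal E_0^{p+3/2})$. For $\tilde z_k=(I_k+\chi\Upsilon_k)/\mathcal E_0$ we obtain

$$|\tilde z-z|\le Mt^{-1/4},\qquad |\tilde z'-F(z)|\le(Mt^{-1/4}+\vartheta)+Me^{-\alpha(t-t_0)/2}.$$

Split $\tilde z'-F(z)=E_1+E_2$ in proportion to the two terms of this bound. Put $\hat z(\tau)=\tilde z(\tau)+\int_\tau^{\tau(t_1)}E_2$. Since $d\tau=dt/(pt)$, the added term is $O(1/t)$, and $\hat z'-F(z)=E_1$. ∎

### A.2 Full friction

*Proof of Theorem 1.*

*The averaged field.* We have $\Gamma_k=\langle\hat\Xi,\,P_kV_k\odot P\rangle$, and

$$P_kV_k\odot P=\sum_l\operatorname{Re}(Z_k\bar Z_l+Z_kZ_l)\,V_k\odot V_l.$$

When this is paired with (2), only equal harmonics survive the phase average. For a uniformly rotating $w$, the average of $\operatorname{Re}(\kappa w)\operatorname{Re}w$ is $\frac12|w|^2\operatorname{Re}\kappa$, and $\operatorname{Re}\kappa^\pm_{kl}=\varphi(\omega_k\pm\omega_l)$.

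The constant terms contribute $e_k\sum_l\langle[V_k]^2,[V_l]^2\rangle e_l$. Each harmonic with $l\ne k$ occurs twice in (2), and $Z_k^2$ occurs once. Adding these contributions gives $\Lambda(e)=Ae$.

*Finiteness.* If $z,\tilde z\in\mathcal Z$ have the same support, then $S(z)=z^\top A\tilde z=S(\tilde z)$ by symmetry. So $S(\mathcal Z)$ is finite.

*Convergence.* By the two-sided bounds of [1], $z$ eventually stays in a compact set that avoids zero, and $\Xi=O(1/t)$. Lemma 6(i) therefore applies from some late time onwards. Put

$$\Psi(z)=2S(z)-z^\top Az,\qquad G(z)=\sum_kz_k\big(1-(Az)_k\big)^2\ge0.$$

Then $\Psi(\hat z)'=2G(z)+o(1)$. The nonzero zeros of $G$ in the orthant form $\mathcal Z$, and $\Psi=S$ on $\mathcal Z$.

Let $\ell\notin S(\mathcal Z)$. By compactness, $\Psi(\hat z)'>0$ at all late times at which $\Psi(\hat z)=\ell$. So $\Psi(\hat z)$ cannot oscillate across any level outside a finite set, and it converges.

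It follows that $\int_\tau^{\tau+1}G(z)\to0$. Since $G(\hat z)=G(z)+o(1)$ is Lipschitz in $\tau$, we get $G(z)\to0$. Every limit point of $z$ therefore lies in $\mathcal Z$, and $\Pi$ converges to $\lim\Psi(\hat z)\in S(\mathcal Z)$.

*Generic Hessians.* The principal minors of $A$ are analytic in $(\omega,V)\in(0,\infty)^N\times SO(N)$, and they are positive at $V=I$. So they are all nonzero off a null set, and the image of that set under the smooth map $(\omega,V)\mapsto H$ is null. For all other $H$, the set $\mathcal Z$ is finite. The limit set of $z$ is connected, so it is a single point. ∎

### A.3 Prescribing the competition

Fix $K\ge2$ and $m\in\{2,K+2\}$. Put $J=2^{\lceil\log_2K\rceil}$ and $n=(K+2)J$. If $m=K+2$, let $\mathcal Q$ be the space of all quadratic forms on $\mathbb R^K$. If $m=2$, let it be the subspace of forms divisible by $S$. For $Q\in\mathcal Q^K$, define the *model field*

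$$\mathcal F_k(\zeta)=\zeta_k\big(1-S(\zeta)^{p-2}Q_k(\zeta)\big).$$

Identify $\mathbb R^K$ with the first $K$ coordinates of $\mathbb R^N$. Fix a nonempty compact subset $\mathcal C$ of the open simplex $\{\zeta\in(0,\infty)^K:S(\zeta)=1\}$.

**Lemma 7 (Realisation).** *There are $a,\gamma_0,\eta_0>0$ and $r_*\in(0,1)$ with the following property. Let*

$$\mathcal N=\{\zeta\in[0,\infty)^N:\operatorname{dist}(\zeta,\mathcal C)\le r_*\}.$$

*Let $Q\in\mathcal Q^K$ be within $\eta_0$ of $(S^2,\dots,S^2)$, and let $\eta>0$. Then there is a Hessian $H_0$, with rationally independent frequencies and condition number below $1+\eta$, such that:*

*(a) $\Lambda_q(a\zeta)\ge1+\gamma_0$ for $q>K$ and $\zeta\in\mathcal N$.*

*(b) $|\Lambda_k(a\zeta)-S(\zeta)^{p-2}Q_k(\zeta)|\le\eta$ for $k\le K$ and $\zeta\in\mathcal N\cap\mathbb R^K$. If $p=2$ and $m=K+2$, this difference is identically zero.*

*Proof.*

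*The active modes.* For the auxiliary functions below, inner products are taken with respect to the uniform probability measure. Choose orthonormal mean-zero functions $h_0,\dots,h_K$ on $K+2$ points. If $m=K+2$, put $\phi_k=h_k$ for $0\le k\le K$. If $m=2$, put $\phi_0=(1,-1)$ and $\phi_k=0$ for $k\ge1$. For $1\le k\le K$ and $\lambda\ge0$, define

$$r_k=\lambda\phi_0+\lambda^2\phi_k,\qquad c_k=\lambda h_0+\lambda^2h_k,$$

$$W_k(i,j)=1+r_k(i)+c_k(j)-\lambda\big(\phi_k(i)h_0(j)+\phi_0(i)h_k(j)\big)+\Theta_k(i,j).$$

Here $\Theta_k$ is any matrix with zero row and column sums. For small $\lambda$ and $\Theta$, all entries of $W_k$ are positive.

Let $\varsigma_1,\dots,\varsigma_K\in\{\pm1\}^J$ be distinct rows of a Hadamard matrix. Index the $n$ columns by pairs $(j,j')$ and set

$$V_k(i;j,j')=\varsigma_k(j')\sqrt{W_k(i,j)/N}.$$

For $k\ne l$, each row of $V_k$ is orthogonal to the same row of $V_l$. The row and column sums of $[V_k]^2$ are $(1+r_k)/m$ and $(1+c_k)/n$. In particular, $V_1,\dots,V_K$ are orthonormal.

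*The passive modes.* First take $\lambda=0$ and $\Theta=0$. Let $V_\circ$ be $V_1$ with all rows but the first replaced by zero. It is orthogonal to $V_2,\dots,V_K$, and it is not a multiple of $V_1$. So its projection onto $\{V_1,\dots,V_K\}^\perp$ is nonzero. Choose an orthonormal basis $V_{K+1},\dots,V_N$ of that space with $\langle V_q,V_\circ\rangle\ne0$ for every $q$. Then

$$\rho_q:=(V_q\odot V_1)\mathbf 1\ne0,\qquad q>K.$$

Extend this basis continuously to small $(\lambda,\Theta)$ by Gram–Schmidt.

*An ideal filter.* Let $\mathcal J=\{1\}\cup\{K+1,\dots,N\}$. For now, set $\kappa^+=0$. Set $\kappa^-_{kl}=1$ if $k=l$ or $k,l\in\mathcal J$, and $\kappa^-_{kl}=0$ otherwise. Then $\hat s=S(e)$.

For $e\in\mathbb R^K$, the matrix $\hat\Xi=\sum_le_l[V_l]^2$ does not depend on the phases. Hence $\Lambda_k=\langle[V_k]^2,\hat\xi\rangle$ for $k\le K$. Write $r(e)=\sum_le_lr_l$ and $c(e)=\sum_le_lc_l$. Then $NS^{2-p}\Lambda_k$ is the mean over $(i,j)$ of

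$$\big(S+r(e)(i)\big)\,W_k(i,j)\,\big(S+c(e)(j)\big).$$

The term $r_k$ of $W_k$ contributes $\lambda^2S^2+\lambda^2S\langle\phi_k,r(e)\rangle$. The term $-\lambda\phi_k\otimes h_0$ contributes $-\lambda^2S\langle\phi_k,r(e)\rangle$. The two column terms combine in the same way, so

$$\Lambda_k(e)=\frac{S^{p-2}}N\Big[(1+2\lambda^2)S^2+\big\langle\Theta_k,r(e)\otimes c(e)\big\rangle\Big]. \tag{5}$$

*Damping by beats.* Keep the ideal filter and take $\lambda=0$, $\Theta=0$. Then every entry of $[V_k]^2$ equals $1/N$ for $k\le K$. Let the active energies lie in $\mathcal C$, and excite a single passive mode $q$. Put $\tilde\rho_q=(V_q\odot V_1)^\top\mathbf 1$. With $j$ now running over all $n$ columns, (2) gives

$$\hat\xi_{ij}=\frac1N+2\operatorname{Re}(\bar Z_qZ_1)\Big(\frac{\rho_q(i)}n+\frac{\tilde\rho_q(j)}m\Big)+O(e_q).$$

For $l\le K$, the phase average of $2\operatorname{Re}(\bar Z_qZ_1)P_qP_l$ is $e_qe_1$ if $l=1$, and zero otherwise. Substitute into $\Gamma_q$, average, divide by $e_q$ and let $e_q\to0$. This gives

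$$\Lambda_q(e)=\frac1N+e_1\Big(\frac{|\rho_q|^2}n+\frac{|\tilde\rho_q|^2}m\Big)>\frac1N,\qquad e\in\mathcal C.$$

Define $a$ by $a^p=N/(1+2\lambda^2)$. By Lemma 5 and compactness, there are $\gamma_0,r_*>0$ such that (a) holds whenever $(\lambda,\Theta)$ is small and $\kappa$ is close to the ideal filter. We take $r_*$ so small that the active coordinates are positive on $\mathcal N$. Fix such a $\lambda>0$.

*Choosing $\Theta$.* The $c_l$ are linearly independent and have mean zero. If $m=K+2$, the same is true of the $r_l$. If $m=2$, then $r(e)=\lambda S(e)\phi_0$. In either case the linear map $\Theta_k\mapsto\langle\Theta_k,r(e)\otimes c(e)\rangle$ is onto $\mathcal Q$.

We can therefore choose $\Theta_k$, linearly in $Q_k-S^2$, so that the bracket in (5) equals $(1+2\lambda^2)Q_k$. For the ideal filter this gives $\Lambda_k(a\zeta)=S^{p-2}Q_k(\zeta)$ on the active face. Fix $\eta_0$ so that this $\Theta$ is small enough throughout the closed ball $\mathcal B\subset\mathcal Q^K$ of radius $2\eta_0$ about $(S^2,\dots,S^2)$.

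*Actual frequencies.* For large $\varpi$, choose rationally independent frequencies with

$$|\omega_k-\varpi^2-k\varpi|\le\varpi^{-1}\quad(k\le K),\qquad |\omega_q-\omega_1|\le\varpi^{-1}\quad(q>K).$$

Let $H_0V_k=\omega_k^2V_k$ for all $k$. As $\varpi\to\infty$, the condition number tends to one and $\kappa$ tends to the ideal filter. Lemma 5 gives (a) and the inequality in (b), uniformly on $\mathcal B$.

*Exactness.* Let $p=2$ and $m=K+2$. For $Q'\in\mathcal B$, let $\mathcal M(Q')\in\mathcal Q^K$ be the tuple of quadratic forms $\zeta\mapsto\Lambda_k(a\zeta)$ obtained from $Q'$ with the actual frequencies. The map $\mathcal M$ is continuous, and for large $\varpi$ it is within $\eta_0$ of the identity. So $Q'\mapsto Q+Q'-\mathcal M(Q')$ maps $\mathcal B$ into itself. Brouwer's theorem gives a $Q'$ with $\mathcal M(Q')=Q$. ∎

**Lemma 8 (Runs follow the model).** *Let $Q$ be as in Lemma 7, and let $\eta>0$. There is a nonempty open set $\mathcal H$ of nonresonant Hessians, with condition number below $1+\eta$, such that the following holds for every admissible $f$ with Hessian in $\mathcal H$ and all large $t_0$.*

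*Suppose that a run starts at $t_0$ with $z_q\le at_0^{-1/4}$ for $q>K$, and that $z/a\in\mathcal N$ on $[t_0,t_1)$. Then on this interval there is a $C^1$ curve $\zeta$ in $\mathbb R^K$ with*

$$|z/a-\zeta|+|\zeta'-\mathcal F(\zeta)|\le\beta(\tau), \tag{6}$$

*where $\beta\equiv\eta$. If $p=2$ and $m=K+2$, there is $H_0\in\mathcal H$ for which (6) holds with $\beta=Mt_0^{-1/4}e^{-\sigma\tau}$, for any fixed $0<\sigma<\min\{\gamma_0,\frac12\}$.*

*Proof.* Take $H_0$ from Lemma 7, with a tolerance much smaller than $\eta$. Apply Lemma 6(ii), and let $\zeta$ be the active part of $\hat z/a$. By (a),

$$\hat z_q'\le-\gamma_0\hat z_q+Mt^{-1/4}+\vartheta,\qquad q>K.$$

Hence $0\le z_q\le Mt_0^{-1/4}+\vartheta/\gamma_0$. The field $F$ of $H_0$ is uniformly continuous on $a\mathcal N$. So (b) gives (6) once we take $\vartheta$ small, which determines $\mathcal H$, and then $t_0$ large.

For the last claim, use Lemma 6(i) and the exact form of (b). Now $\vartheta=0$ and $t^{-1/4}=t_0^{-1/4}e^{-\tau/2}$, so $z_q\le Mt_0^{-1/4}e^{-\sigma\tau}$. The field $F$ is polynomial, hence Lipschitz on $a\mathcal N$, and (6) follows. ∎

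**Continuation.** We apply Lemma 8 with $t_1$ the first time at which $\operatorname{dist}(z/a,\mathcal C)=r_*$. If $\beta\le r_*/4$ and $\zeta$ stays within $r_*/2$ of $\mathcal C$, then (6) forces $t_1=\infty$.

### A.4 Two rows

*Proof of Theorem 2.* Take $K=4$ and $m=2$, so that $n=24$.

*An attracting cycle.* On the simplex, with indices modulo 4, consider

$$\frac{dx_k}{ds}=x_k\big(u_k(x)-\bar u(x)\big),\qquad u_k(x)=x_{k-1}+\nu x_k,\qquad \bar u=\sum_kx_ku_k. \tag{7}$$

Use the coordinates $w=(x_1-x_3)+i(x_2-x_4)$ and $\theta=x_1-x_2+x_3-x_4$. For $\nu=0$, the system becomes

$$4\frac{dw}{ds}=iw-(1+i)\theta\bar w+\theta^2w,\qquad 4\frac{d\theta}{ds}=-\theta+\theta^3-2\operatorname{Im}w^2.$$

The centre manifold is $\theta=2\operatorname{Re}\big(\frac{2+i}5w^2\big)+O(|w|^3)$. On it, the first equation has no quadratic terms, and the coefficient of $|w|^2w$ is $-(1+3i)/5$. The first Lyapunov coefficient is therefore negative. For general $\nu$, the eigenvalues at the origin are $(\nu\pm i)/4$ and $(\nu-1)/4$.

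These are the hypotheses of the supercritical Hopf theorem [14]. It gives, for small $\nu>0$, a hyperbolic attracting cycle near the origin. The cycle avoids the invariant line $w=0$, and $\arg w$ has positive derivative along it, because $4\,dw/ds=iw+O(\nu+|\theta|)|w|$. Fix $\nu$. Fix also a thin trapping region $\mathcal C$ around the cycle, on which $|w|\ge w_0>0$ and the derivative of $\arg w$ is positive.

*The model.* For small $b,\delta>0$, apply Lemma 8 with tolerance $\eta'\le\eta$ to

$$Q_k(\zeta)=S(\zeta)\,\big(S(\zeta)-b(\zeta_1-\zeta_3)-\delta u_k(\zeta)\big).$$

Write $S=S(\zeta)$, $x=\zeta/S$ and $\Delta=S^{-p}-1+b\operatorname{Re}w(x)$. While $x\in\mathcal C$ and $|S-1|\le r_*/2$, equation (6) gives

$$x_k'=\delta S^px_k(u_k-\bar u)+O(\eta'),\qquad (S^{-p})'=-pS^{-p}+p\,(1-b\operatorname{Re}w-\delta\bar u)+O(\eta').$$

Hence $\Delta'=-p\Delta+O(\delta+\eta')$. The implied constants do not depend on $b$, $\delta$ or $\eta'$.

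*Nonconvergence.* Choose $\eta'\ll\delta\ll b\ll1$, and then $t_0$ large. Fix a point $\zeta^0$ with $\Delta=0$ and with $x$ in the interior of $\mathcal C$. Consider the initial values with $|z(t_0)/a-\zeta^0|<t_0^{-1/4}$. They form an open set that meets $\{P=0\}$.

Along such a run $\Delta=O(\delta)$, so $|S-1|=O(b)$ stays below $r_*/2$. Since $\eta'\ll\delta$, the point $x$ cannot leave $\mathcal C$. By continuation, these estimates hold for all time. Also $(\arg w)'$ is bounded below by a positive constant, so $\operatorname{Re}w\ge w_0$ and $\operatorname{Re}w\le-w_0$ both occur at arbitrarily late times. Finally,

$$\Pi/a=(1-b\operatorname{Re}w)^{-1/p}+O(\delta),$$

which has no limit because $\delta\ll b$. ∎

### A.5 Arbitrary flows

We build a model field with an attracting copy of (4), and then transfer it to the optimiser by Lemma 8.

*Proof of Theorems 3 and 4.* Take $\mathcal C=B(\Omega)$, which lies in the open simplex.

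*Coordinates.* For $\zeta\in(0,\infty)^K$ and $0<b\le1$, put

$$x_k=\frac{\zeta_k}{1+bk_1/D},\qquad L=\sum_kx_k,\qquad Y_i=\frac1D\sum_kk_ix_k,\qquad u_k=\log\frac{x_k}{\prod_i\binom D{k_i}}.$$

Then $S=S(\zeta)=L+bY_1$. Let $\mathcal A\subset\mathbb R^K$ be the space of affine functions of $k$. There is a unique decomposition

$$u_k=\text{const}+\sum_ik_i\log\frac{y_i}{1-y_i}+w_k,\qquad y\in(0,1)^d,\quad w\in\mathcal A^\perp.$$

Thus $(y,L,w)$ are smooth global coordinates, with inverse

$$x_k=\frac{L\,B_k(y)e^{w_k}}{\sum_lB_l(y)e^{w_l}}.$$

On the set $\{L=1,\ w=0\}$ we have $x=B(y)$, $Y=y$ and $a\zeta=z^*(y)$.

*A restoring term.* Let $\mathbf e_k$ be the standard basis of $\mathbb R^K$. To each relation $k+l=k'+l'$ between labels, attach $\nu=\mathbf e_k+\mathbf e_l-\mathbf e_{k'}-\mathbf e_{l'}\in\mathcal A^\perp$. These vectors span $\mathcal A^\perp$, because a function orthogonal to all of them has constant increments in each coordinate direction. Define

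$$\mathcal R=\sum_{k+l=k'+l'}\big(e^{u_k+u_l}-e^{u_{k'}+u_{l'}}\big)\,\nu\ \in\mathcal A^\perp.$$

Its entries are quadratic forms in $x$. By the mean value theorem, each bracket is a positive multiple of $\langle\nu,u\rangle=\langle\nu,w\rangle$. So on compact subsets of the open orthant,

$$\langle w,\mathcal R\rangle\ge M^{-1}|w|^2,\qquad |\mathcal R|\le M|w|. \tag{8}$$

*The model.* The $B_k$ form a basis of the polynomials of degree at most $D$ in each variable. Hence there are linear forms $G_i$ with $G_i(B(y))=g_i(y)$. Set

$$Q_k=L^pS^{2-p}+b\,\mathcal R_k-\delta\sum_i(k_iL-DY_i)\,G_i(x).$$

These are quadratic forms in $\zeta$, and they tend to $S^2$ as $b,\delta\to0$.

Put $\psi=S^{p-2}$. The model equation is $u_k'=1-\psi Q_k$. The last sum in $Q_k$ is affine in $k$, and $\sum_kx_k(k_iL-DY_i)=0$. So in the new coordinates the model reads

$$y_i'=\delta\psi L\,y_i(1-y_i)\,G_i(x),\qquad w'=-b\psi\mathcal R,\qquad L'=L(1-L^p)-b\psi\langle x,\mathcal R\rangle. \tag{9}$$

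*Attraction.* Fix $r_0\le\frac12$ so small that, for all small $b$, the tube

$$\mathcal T=\{y\in\Omega,\ |L-1|\le r_0,\ |w|\le r_0\}$$

lies within $r_*/2$ of $\mathcal C$. Consider a curve $\zeta$ in $\mathcal T$ that satisfies (6). By (8) and (9), almost everywhere,

$$|w|'\le-M_1^{-1}b|w|+M_1\beta,\qquad |L-1|'\le-\tfrac12|L-1|+M_1b|w|+M_1\beta,$$

where $M_1$ does not depend on $b$ or $\delta$. Hence $\Delta=|w|+|L-1|/(2M_1^2)$ satisfies

$$\Delta'\le-\sigma_0\Delta+M\beta,\qquad \sigma_0=\min\{b/(2M_1),\ 1/2\}.$$

Choose the constants in the following order.

1. Take $b$ small enough for Lemma 7, and with $b\max_\Omega|v|\le\eta/2$.
2. Take $0<\sigma<\min\{\gamma_0,\sigma_0\}$.
3. Take $\delta$ small enough for Lemma 7, and with $\delta\ell<\sigma$, where $\ell$ is a Lipschitz constant of $v$ on $[0,1]^d$.
4. Apply Lemma 8 with a small tolerance $\eta'\le\eta$, and take $t_0$ large.

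This order is possible because $\gamma_0$ does not depend on $Q$. For Theorem 4 we use $\beta\equiv\eta'$. For Theorem 3 we use $H_0$ and the decaying $\beta$. In both cases we may assume that $\beta(0)\ge t_0^{-1/4}$.

Let $\Omega_1$ be a compact neighbourhood of $\Omega_0$ in the interior of $\Omega$. For Theorem 4, take $\Omega_0$ to be any interior point. Define $U$ as the set of initial values with

$$|z(t_0)-z^*(y^0)|<at_0^{-1/4}\quad\text{for some }y^0\in\Omega_1.$$

This set is open, and it contains the points

$$X=X^*+\sum_k\omega_k^{-1}\sqrt{2\mathcal E_0(t_0)\,z^*_k(y^0)}\;V_k,\qquad P=0. \tag{10}$$

A run from $U$ has $\Delta(0)\le M\beta(0)$. So, as long as $\zeta\in\mathcal T$,

$$\Delta\le M\beta,\qquad \big|y'-\delta(1+by_1)^{p-2}v(y)\big|\le M\beta,\qquad |z-z^*(y)|\le M\beta, \tag{11}$$

where $M$ does not depend on $\eta'$ or $f$. For small $\beta$, the first bound keeps $|w|$ and $|L-1|$ below $r_0$, and the second keeps $y$ inside the trapping region $\Omega$. Thus $\zeta$ never leaves $\mathcal T$. By continuation, (11) holds for all $\tau\ge0$.

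Now put $s=\delta\tau$ and recall that $\Pi=S(z)+O(t^{-1/4})$. With $\eta'$ small, (11) proves Theorem 4.

*Shadowing.* For Theorem 3 we have $p=2$, and (11) gives

$$|y'-\delta v(y)|\le Mt_0^{-1/4}e^{-\sigma\tau}.$$

By (4), the cube $[0,1]^d$ is invariant in both time directions under the flow $\Phi^s$ of $v$. On the cube, $\Phi^s$ is $e^{\ell|s|}$-Lipschitz. Therefore

$$\Big|\frac d{d\tau}\Phi^{-\delta\tau}(y(\tau))\Big|=\big|D\Phi^{-\delta\tau}\,(y'-\delta v(y))\big|\le Mt_0^{-1/4}e^{(\delta\ell-\sigma)\tau}.$$

Since $\delta\ell<\sigma$, there is a limit $y^\infty$ with

$$|\Phi^{-\delta\tau}(y(\tau))-y^\infty|\le Mt_0^{-1/4}e^{(\delta\ell-\sigma)\tau}. \tag{12}$$

Applying $\Phi^{\delta\tau}$ gives $|y(\tau)-\Phi^{\delta\tau}(y^\infty)|\le Mt_0^{-1/4}e^{-\sigma\tau}$. Also $|y^\infty-y^0|\le Mt_0^{-1/4}$, so $y^\infty\in\Omega$. Together with (11), this proves the asymptotic formulas of Theorem 3 for the solution $s\mapsto\Phi^s(y^\infty)$.

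*Every orbit occurs.* Consider the runs (10). By (6), the bound (12) remains true if $y(\tau)$ is computed from the active part of $z/a$ instead of from $\zeta$. That quantity depends continuously on $y^0$. Hence $y^0\mapsto y^\infty$ is a uniform limit of continuous maps, and it is continuous on $\Omega_1$.

It also differs from the identity by at most $Mt_0^{-1/4}$. Let $\bar y\in\Omega_0$. For large $t_0$, the map $y^0\mapsto\bar y+y^0-y^\infty(y^0)$ sends a closed ball in $\Omega_1$, centred at $\bar y$ and with radius independent of $\bar y$, into itself. By Brouwer's theorem it has a fixed point, and the corresponding run has $y^\infty=\bar y$. ∎
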